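\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\newcommand{\real}{\mathbb{R}}
\newcommand{\hyp}{\mathbb{H}}
\newcommand{\spd}{\mathcal{S}}
\newcommand{\epc}{\mathbb{E}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\abs}[1]{\left|{#1}\right|}
\newcommand{\norm}[1]{\left\lVert{#1}\right\rVert}
\newcommand{\ip}[2]{\left\langle{#1,#2}\right\rangle}

\numberwithin{equation}{section}

\begin{document}

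\begin{center}
{\large\bf Geodesic Smoothness Bounds the Gradient\\ on Negatively Curved Hadamard Manifolds}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Riemannian stochastic gradient descent (RSGD) on a Hadamard manifold has been analyzed under two seemingly unrelated hypotheses: global $L$-smoothness and a bound on the gradient.
We show that, in negative curvature, the first implies the second, with no convexity assumption.
If an $n$-dimensional complete manifold satisfies $-\Lambda\le\Ric\le-\rho<0$, then every $L$-smooth function has gradient norm at most $500L\sqrt{n\Lambda}/\rho$.
Up to the numerical factor, this is optimal on Hadamard manifolds for all $n\ge3$, $\Lambda$, and $\rho$.
If the sectional curvature is at most $-a^2$, no lower curvature bound is needed, and $L$-smooth functions grow at most at the sharp linear rate $2L/a$.
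We also find the exact maximal growth rate in every direction of every symmetric Hadamard manifold. For positive definite matrices, it is given by the nuclear norm.
As a consequence, the variance condition for RSGD follows from smoothness of the individual losses, and mini-batch RSGD has mean-square guarantees even for noise of infinite variance.

\section{Introduction}
Two families of Hadamard manifolds are especially common in machine learning.
Hyperbolic spaces carry embeddings of hierarchical data \cite{NK}, and manifolds of symmetric positive definite (SPD) matrices carry covariance and diffusion data \cite{PFA}.
The basic method for minimizing an expected loss on these spaces is Riemannian stochastic gradient descent (RSGD), introduced by Bonnabel \cite{Bon}.
Zhang and Sra \cite{ZS} obtained rates for geodesically convex objectives.
Sakai and Iiduka \cite{SI} treated nonconvex objectives and mini-batches, and varying batch sizes were later studied by Oowada and Iiduka \cite{OI} and Wu \cite{Wu}.

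The analysis in \cite{SI} has two branches.
In one, the objective is $L$-smooth on the whole manifold, and nothing is assumed about the iterates.
In the other, smoothness is dropped, and the gradients and iterates are assumed to be bounded in expectation.
Both branches require a bound on the variance of the stochastic gradient.
In Euclidean space, smoothness says nothing about the size of a gradient, because a linear function can always be added.
We ask whether these hypotheses remain independent on a curved Hadamard manifold:
\emph{how large can the gradient of an $L$-smooth function be, and how fast can such a function grow?}

The closest results known to us concern convex functions.
Hamilton and Moitra \cite{HM} showed that the condition number of a strongly convex function on a hyperbolic disk is at least proportional to the radius.
Criscitiello and Boumal \cite{CB22} extended this to variable negative curvature.
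They also showed \cite{CB23} that a smooth convex function on hyperbolic space grows at most linearly away from a minimizer.
Without convexity, two classical facts are relevant.
First, a complete manifold with a nonconstant affine function splits off a line \cite{Inn}.
On a fixed homogeneous space with no Euclidean factor, a compactness argument therefore gives some gradient bound, but it gives no value and no dependence on the dimension.
Second, on a closed $n$-manifold with $\Ric\le-\rho<0$, Bochner's formula \cite{Boc} bounds the \emph{average} of $\norm{\grad f}^2$ by $nL^2/\rho$.

We prove pointwise bounds of optimal order for arbitrary $L$-smooth functions (see Table \ref{tab:results}).
Theorem \ref{thm:ricci} assumes only two-sided bounds on the Ricci curvature.
In particular, it gives $\norm{\grad f}\le CL$, with an absolute constant $C$, on every complete manifold with $\Ric=-(n-1)$.
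Theorem \ref{thm:sec} assumes only a negative upper bound on the sectional curvature and gives the sharp growth rate.
Theorem \ref{thm:sym} determines the largest possible increment between any two points of a symmetric space, up to a bounded error.
To our knowledge, these three results are new.
The growth rates and the constants for convex functions are exact, whereas the pointwise bounds for nonconvex functions are optimal only up to absolute factors.

Section \ref{sec:prelim} fixes the setting and collects two lemmas.
Section \ref{sec:main} proves the bounds and applies them to RSGD.
Section \ref{sec:examples} shows their sharpness and specializes them to SPD matrices.
Section \ref{sec:conclusion} summarizes.

\begin{table}[htbp]
\centering
\caption{Consequences of global $L$-smoothness in earlier work and in this paper.\label{tab:results}}
\small
\begin{tabular}{llll}
\toprule
Result & Manifold & Function $f$ & Conclusion\\
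\midrule
\cite{CB23} & hyperbolic space & convex & linear growth\\
\cite{Boc} & closed, $\Ric\le-\rho$ & arbitrary & mean-square gradient bound\\
Theorem \ref{thm:ricci} & $-\Lambda\le\Ric\le-\rho$ & arbitrary & $\norm{\grad f}\le500L\sqrt{n\Lambda}/\rho$\\
Theorem \ref{thm:sec} & $\sec\le-a^2$ & arbitrary & $\norm{\grad f}\le6.2L/a$, growth rate $\le 2L/a$\\
Theorem \ref{thm:sec} & $\sec\le-a^2$ & convex & $\norm{\grad f}\le L/a$\\
Theorem \ref{thm:sym} & symmetric & arbitrary & exact maximal growth rates\\
\bottomrule
\end{tabular}
\end{table}

\section{Mathematical Preliminaries}\label{sec:prelim}
Throughout, $M$ is a complete connected Riemannian manifold of dimension $n\ge2$, with distance $d$ and exponential map $\Exp$.
It is a Hadamard manifold if it is simply connected and its sectional curvature satisfies $\sec\le0$.
We write $\hyp^n$ for the hyperbolic space of curvature $-1$.
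The symbol $\norm{\cdot}$ denotes the length of a tangent vector, and $\abs{\cdot}$ denotes the Hilbert--Schmidt norm of a tensor.
The operator $\Delta=\tr\nabla^2$ acts on functions and on vector fields.
Integrals over $M$ are taken with respect to volume, and convexity always means geodesic convexity.

\begin{definition}
A smooth function $f:M\to\real$ is \emph{$L$-smooth} if all eigenvalues of $\Hess f$ lie in $[-L,L]$ at every point. The \emph{gradient constant} of $M$ is
\begin{align*}
\GG(M):=\sup\left\{\norm{\grad f(x)} : x\in M,\ f\text{ is $1$-smooth}\right\}\in(0,+\infty].
\end{align*}
\end{definition}

On a Hadamard manifold, this is equivalent to the Lipschitz condition on $\grad f$ under parallel transport used in \cite[Definition 3.1]{SI}.
An $L$-smooth function satisfies $\norm{\grad f}\le\GG(M)L$.
Moreover, $\norm{\grad f}$ is $L$-Lipschitz, so $f$ grows at most quadratically.
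Multiplying all distances by a constant multiplies $\GG(M)$ by the same constant.

\subsection{Riemannian stochastic optimization problem}
The problem is to minimize a smooth function $f(x)=\epc_z[\ell(x;z)]$ that is bounded below by $f_\star$.
Given $x_0\in M$, deterministic step sizes $\alpha_k>0$, and a batch size $b$, RSGD is the iteration
\begin{align}\label{eq:rsgd}
x_{k+1}:=\Exp_{x_k}\left(-\frac{\alpha_k}{b}\sum_{i=1}^b\mathsf{G}_{\xi_{k,i}}(x_k)\right),
\end{align}
where the $\xi_{k,i}$ are independent copies of a random variable $\xi$.
For $q\in(1,2]$ and $\sigma>0$, we consider the following conditions.
\begin{enumerate}[label=(C\arabic*)]
\item $\epc[\mathsf{G}_\xi(x)]=\grad f(x)$ for all $x\in M$.
\item $\epc[\norm{\mathsf{G}_\xi(x)-\grad f(x)}^q]\le\sigma^q$ for all $x\in M$.
\end{enumerate}
The setting of \cite{SI} corresponds to $q=2$.

\subsection{Useful Lemmas}
Let $P_s=e^{s\Delta}$ be the heat semigroup.
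Let $\vec P_s$ be the heat semigroup of the Hodge Laplacian on one-forms, which we identify with vector fields.
By the Weitzenb\"ock formula, $Z_s=\vec P_sZ_0$ solves
\begin{align}\label{eq:hodge}
\partial_sZ=\Delta Z-\Ric(Z).
\end{align}
The first lemma gathers standard facts about these semigroups.

\begin{lemma}\label{lem:heat}
Suppose that $\Ric\ge-\Lambda$ with $\Lambda>0$.
Let $p_0$ be a smooth compactly supported probability density, and let $Z_0$ be a smooth vector field with $\norm{Z_0}\le Hp_0$ for a constant $H$.
Then $p_s:=P_sp_0$, $Z_s:=\vec P_sZ_0$, and $m_s:=\dv Z_s$ are smooth on $[0,\infty)\times M$, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item For $s>0$, we have $p_s>0$, $\int_Mp_s=1$, $\norm{Z_s}\le e^{\Lambda s}Hp_s$, and $m_s=P_sm_0$. In particular, $\int_M\abs{m_s}\le\int_M\abs{m_0}$.
\item There are smooth compactly supported functions $0\le\chi_j\uparrow1$ with $\sup_M(\norm{\grad\chi_j}+\abs{\Delta\chi_j})\to0$. The functions $p_s$ and $\abs{m_s}$ have finite moments of every order, uniformly for $s$ in bounded intervals.
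\item For $s>0$,
\begin{align*}
I(s):=\int_M\frac{\norm{\grad p_s}^2}{p_s}\le\frac{2n}{s}+4n\Lambda.
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
For smoothness, positivity, and conservation of mass, see \cite{Gri}.
For the domination $\lVert\vec P_sZ_0\rVert\le e^{\Lambda s}P_s\norm{Z_0}$ and the commutation with the divergence, see \cite{Bak}.
These give (i).

By \cite[Chapter I, Theorem 4.2]{SY}, for a fixed $o\in M$ there is a smooth function $\varrho\ge d(o,\cdot)$ with bounded gradient and bounded Laplacian.
Take $\chi_j:=\phi(\varrho/j)$, where $\phi$ is smooth and nonincreasing, equals $1$ on $[0,1]$, and vanishes on $[2,\infty)$.
For some constant $c$, the function $e^{cs+\varrho}$ is a positive supersolution of the heat equation, so $P_se^\varrho\le e^{cs+\varrho}$.
By the symmetry of $P_s$, we get $\int_Me^\varrho P_s\abs{g}\le e^{cs}\int_Me^\varrho\abs{g}$ for $g=p_0$ and $g=m_0$.
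This proves (ii).

The Li--Yau inequality \cite[Theorem 1.3]{LY}, with parameter $2$, implies
\begin{align*}
\frac{\norm{\grad p}^2}{p}\le2\Delta p+\left(\frac{2n}{s}+4n\Lambda\right)p.
\end{align*}
Multiply by $\chi_j^2$ and integrate by parts.
Then $I_j:=\int_M\chi_j^2\norm{\grad p}^2/p$ satisfies $I_j\le2n/s+4n\Lambda+4\sqrt{I_j}\sup_M\norm{\grad\chi_j}$.
Letting $j\to\infty$ proves (iii).
\end{proof}

Following Nomizu and Yano \cite{NY}, a \emph{circle of curvature $c$} is a curve $\gamma$ with orthonormal vector fields $T=\dot\gamma$ and $N$ along it such that
\begin{align}\label{eq:circle}
\nabla_TT=cN,\qquad\nabla_TN=-cT.
\end{align}
Each orthonormal pair at a point determines a circle, defined for all time.
It is classical that slightly bent curves in negative curvature escape at linear speed, and Adachi \cite{Ada} proved a connectivity result similar to the next lemma for magnetic trajectories on K\"ahler manifolds.

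\begin{lemma}\label{lem:circle}
Let $M$ be a Hadamard manifold with $\sec\le-1$.
Any two distinct points $x,y\in M$ are joined by an arc of a circle of curvature $1/\sqrt2$ whose length is at most $\sqrt2\,d(x,y)$.
\end{lemma}
\begin{proof}
Let $\gamma$ be such a circle with $\gamma(0)=x$, and put $r(s):=d(x,\gamma(s))$.
Then $r'(s)\to1$ as $s\downarrow0$.
The component of $N$ in the radial direction has size at most $\sqrt{1-r'^2}$.
Hence, while $r>0$, the Hessian comparison theorem gives
\begin{align*}
r''\ge(1-r'^2)\coth r-\frac{1}{\sqrt2}\sqrt{1-r'^2}.
\end{align*}
At a first time with $r'=1/\sqrt2$, we would have $r''\le0$, whereas the right side would equal $(\coth r-1)/2>0$.
Thus $r'>1/\sqrt2$ for all $s>0$.
For each $R>0$, the circle therefore meets the sphere of radius $R$ about $x$ exactly once for positive time, transversally, at a time $s_R\le\sqrt2R$.

Let $\mathcal V$ be the closed manifold of orthonormal pairs in $T_xM$, and let $\mathbb S$ be the unit sphere of $T_xM$.
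Define $F_R:\mathcal V\to\mathbb S$ by $F_R(T,N):=\Exp_x^{-1}(\gamma(s_R))/R$.
These maps depend continuously on $R$, and they converge uniformly, as $R\downarrow0$, to the bundle projection $\pi(T,N)=T$.

Suppose that some $F_R$ is not surjective.
Then it is null-homotopic, and so is $\pi$.
By homotopy lifting, the identity of $\mathcal V$ is homotopic to a map into one fiber of $\pi$.
This is impossible, because the top homology of $\mathcal V$ modulo $2$ is nonzero and the fiber has smaller dimension.
Taking $R=d(x,y)$ gives the arc.
\end{proof}

\section{Gradient Bounds for $L$-smooth Functions on Hadamard Manifold}\label{sec:main}
We treat three geometric hypotheses in turn and then return to RSGD.

\subsection{Gradient Bound with Negative Ricci Curvature}
In this subsection, we assume $-\Lambda\le\Ric\le-\rho<0$ and write $S:=-\Ric$.
The sign of the sectional curvature plays no role.

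The idea is to move a narrow tube of gradient lines by the flow \eqref{eq:hodge}.
The curvature term amplifies the resulting vector field.
However, its pairing with $\grad f$ can change only through its divergence, which is small.
To avoid losing powers of $n$, we measure the field relative to the scalar heat flow.

Let $f$ be $1$-smooth, and put $X:=\grad f$.
Then $\nabla X$ has operator norm at most $1$, so $\abs{\nabla X}\le\sqrt n$ and $\abs{\Delta f}\le n$.
Apply Lemma \ref{lem:heat} with $Z_0:=p_0X$, where $H$ bounds $\norm{X}$ on the support of $p_0$.
Put $v_s:=Z_s/p_s$ for $s>0$ and $v_0:=X$, and define
\begin{gather*}
A(s):=\int_Mp_s\norm{v_s}^2,\qquad B(s):=\int_Mp_s\ip{v_s}{X},\qquad C(s):=\int_Mp_s\norm{X}^2,\\
D(s):=\int_0^s\!\!\int_Mp\abs{\nabla v}^2,\qquad W(s):=\int_0^s\!\!\int_Mp\,S(v,v),\qquad J(s):=\int_0^s\sqrt{I}.
\end{gather*}
Note that $A(0)=B(0)=C(0)$.
The following lemma contains the analytic part of the argument.

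\begin{lemma}\label{lem:flow}
For all $s>0$,
\begin{align}
A(s)+2D(s)&=A(0)+2W(s),\label{eq:A}\\
\abs{B(s)-B(0)}&\le ns\int_M\abs{m_0},\label{eq:B}\\
\abs{\sqrt{C(s)}-\sqrt{C(0)}}&\le J(s),\label{eq:C}\\
\int_0^s\!\!\int_Mp\,S(v,X)&\le B(s)-B(0)+e^{\Lambda s}HJ(s)+\sqrt{nsD(s)}.\label{eq:S}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:hodge} and the heat equation, $\partial_sv=\Delta v+2\nabla_{\grad\log p}v+Sv$. Hence
\begin{align*}
(\partial_s-\Delta)\left(p\norm{v}^2\right)=-2p\abs{\nabla v}^2+2p\,S(v,v).
\end{align*}
For $Z=\grad p$, this is a computation of Hamilton \cite{Ham}.
Multiply by $\chi_j$, integrate over $[\delta,s]\times M$, and move $\Delta$ onto $\chi_j$.
By Lemma \ref{lem:heat}(i), $v$ is bounded on $(0,s]\times M$, so $p_\delta\norm{v_\delta}^2\to p_0\norm{X}^2$ pointwise and locally boundedly as $\delta\downarrow0$.
Letting $\delta\downarrow0$ and then $j\to\infty$ gives \eqref{eq:A}, by monotone convergence for the term $D(s)$.
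In particular, $D(s)<\infty$.

Since $\nabla Z=dp\otimes v+p\nabla v$, the Cauchy--Schwarz inequality and Lemma \ref{lem:heat} now show that $\norm{\grad p}$ and $\abs{\nabla Z}$ are integrable over $(0,s]\times M$ against every weight of polynomial growth.
The same is true of $p$, $\norm{Z}$, and $\abs{m}$, also at each fixed time.
As $f$ and $X$ have polynomial growth, each integration by parts below is justified by inserting $\chi_j$ and letting $j\to\infty$.

We have $B(s)=-\int_Mm_sf$, and $m$ solves the heat equation.
Thus $B(s)-B(0)=-\int_0^s\!\int_Mm\,\Delta f$, which gives \eqref{eq:B}.
Next, $C$ is absolutely continuous, with
\begin{align*}
\abs{C'}=2\abs{\int_M\ip{\nabla_{\grad p}X}{X}}\le2\int_M\norm{\grad p}\norm{X}\le2\sqrt{IC},
\end{align*}
which gives \eqref{eq:C}.
Finally, pairing \eqref{eq:hodge} with $X$ yields
\begin{align*}
B(s)-B(0)=\int_0^s\!\!\int_M\left(p\,S(v,X)-\ip{\nabla Z}{\nabla X}\right).
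\end{align*}
The first summand of $\nabla Z$ has rank one, so it is controlled by the operator norm of $\nabla X$:
\begin{align*}
\ip{\nabla Z}{\nabla X}=\ip{v}{\nabla_{\grad p}X}+p\ip{\nabla v}{\nabla X}\le\norm{v}\norm{\grad p}+\sqrt n\,p\abs{\nabla v}.
\end{align*}
Now \eqref{eq:S} follows from $\int_M\norm{\grad p}\le\sqrt I$ and $\int_0^s\!\int_Mp\abs{\nabla v}\le\sqrt{sD(s)}$.
\end{proof}

A suitable choice of $p_0$ turns Lemma \ref{lem:flow} into a pointwise bound.

\begin{theorem}\label{thm:ricci}
Let $M$ be a complete $n$-dimensional Riemannian manifold with $-\Lambda\le\Ric\le-\rho<0$.
Then every $L$-smooth function $f:M\to\real$ satisfies
\begin{align*}
\norm{\grad f(x)}\le500\,\frac{\sqrt{n\Lambda}}{\rho}\,L
\end{align*}
for all $x\in M$.
\end{theorem}
\begin{proof}
We may assume $L=1$. Fix $x\in M$ and put
\begin{align*}
G:=\norm{X(x)},\qquad\lambda:=\sqrt{\frac n\Lambda},\qquad t:=\frac1{4\Lambda},
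\end{align*}
so that $nt=\lambda^2/4$.
Since $\lambda\le\sqrt{n\Lambda}/\rho$, we may also assume $G\ge20\lambda$.

First, we choose $p_0$.
The field $X$ has at most linear growth, so its flow is complete.
In time $\tau$, the value of $\norm{X}$ along the flow changes by a factor of at most $e^\tau$.
Put $\tau_0:=\lambda/G\le1/20$.
Let $\eta_0$ be a smooth probability density supported near $x$, and let $\eta_\tau$ be the density of its image under the flow.
If the support is small enough, then $G/2\le\norm{X}\le2G$ on the support of
\begin{align*}
p_0:=\frac1{\tau_0}\int_0^{\tau_0}\eta_\tau\,d\tau.
\end{align*}
We can thus take $H=2G$.
The continuity equation $\partial_\tau\eta=-\dv(\eta X)$ gives $m_0=(\eta_0-\eta_{\tau_0})/\tau_0$, so $\int_M\abs{m_0}\le2G/\lambda$.

Next, we estimate the quantities of Lemma \ref{lem:flow} for $0<s\le t$.
Lemma \ref{lem:heat} gives $\norm{v}\le e^{\Lambda t}H\le3G$ and $I(s)\le3n/s$.
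Hence $J(t)\le\sqrt3\lambda\le2\lambda$.
Since $G/2\le\sqrt{C(0)}\le2G$, inequalities \eqref{eq:B} and \eqref{eq:C} imply
\begin{align}\label{eq:BC}
\abs{B(s)-B(0)}\le\frac{G\lambda}2,\qquad\abs{C(s)-C(0)}\le9G\lambda,\qquad C(s)\ge\frac{4G^2}{25}.
\end{align}
By \eqref{eq:A}, we have $2D(t)\le4G^2+18\Lambda tG^2$, so $\sqrt{D(t)}\le3G$.
Therefore \eqref{eq:S} gives
\begin{align}\label{eq:upper}
\int_0^t\!\!\int_Mp\,S(v,X)\le\frac{G\lambda}2+6G\lambda+\frac{3G\lambda}2=8G\lambda.
\end{align}
Moreover, \eqref{eq:A}, \eqref{eq:BC}, and $A(0)=B(0)=C(0)$ give
\begin{align}\label{eq:close}
\int_Mp_s\norm{v_s-X}^2=A(s)-2B(s)+C(s)\le2W(t)+10G\lambda.
\end{align}

Finally, we use the negativity of the curvature. Pointwise,
\begin{align*}
2S(v,X)&=S(v,v)+S(X,X)-S(v-X,v-X)\\
&\ge S(v,v)+\rho\norm{X}^2-\Lambda\norm{v-X}^2.
\end{align*}
Integrate against $p$ over $(0,t]\times M$, and apply \eqref{eq:BC}--\eqref{eq:close} with $\Lambda t=1/4$. This yields
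\begin{align*}
16G\lambda\ge W(t)+\frac{\rho G^2}{25\Lambda}-\frac14\left(2W(t)+10G\lambda\right).
\end{align*}
Since $W(t)\ge0$, we conclude that $G\le25\cdot18.5\,\lambda\Lambda/\rho<500\sqrt{n\Lambda}/\rho$.
\end{proof}

\subsection{Gradient Bound without Lower Curvature Bound}
For $n\ge3$, the parameter $\Lambda$ cannot be removed from Theorem \ref{thm:ricci} (see Proposition \ref{prp:warped}).
It can be removed if the sectional curvature is uniformly negative.
The reason is that, along a circle, the increment of $f$ is controlled by an off-diagonal entry of the Hessian.

\begin{lemma}\label{lem:increment}
Let $M$ be a Hadamard manifold with $\sec\le-1$, and let $f$ be a smooth function whose Hessian has all its eigenvalues in $[\mu,L]$.
Then, for all $x,y\in M$,
\begin{align*}
\abs{f(y)-f(x)}\le(L-\mu)\,d(x,y)+\sqrt2\left(\norm{\grad f(x)}+\norm{\grad f(y)}\right).
\end{align*}
\end{lemma}
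\begin{proof}
Along the arc given by Lemma \ref{lem:circle}, equation \eqref{eq:circle} implies
\begin{align*}
\frac{d}{ds}\left(f+\sqrt2\ip{\grad f}{N}\right)=\sqrt2\,\Hess f(T,N).
\end{align*}
As $T$ and $N$ are orthonormal, subtracting $(L+\mu)/2$ times the metric from the Hessian shows that $\abs{\Hess f(T,N)}\le(L-\mu)/2$.
Integrate over the arc, whose length is at most $\sqrt2\,d(x,y)$.
\end{proof}

\begin{theorem}\label{thm:sec}
Let $M$ be a Hadamard manifold with $\sec\le-a^2$, where $a>0$, and let $f:M\to\real$ be $L$-smooth.
Then, for all $x,y\in M$,
\begin{align}\label{eq:sec}
\norm{\grad f(x)}\le\frac{6.2L}{a},\qquad\abs{f(y)-f(x)}\le\frac{2L}{a}\,d(x,y)+\frac{18L}{a^2}.
\end{align}
If $f$ is also convex, then $\norm{\grad f(x)}\le L/a$.
On hyperbolic space of curvature $-a^2$ and any dimension, neither the rate $2L/a$ nor the convex bound $L/a$ can be lowered.
\end{theorem}
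\begin{proof}
By scaling, we may assume $a=L=1$.
Suppose that $G:=\norm{\grad f(x)}>0$, and let $\gamma$ be the unit-speed geodesic with $\dot\gamma(0)=\grad f(x)/G$.
Since $(f\circ\gamma)'(s)\ge G-\abs{s}$, we have $f(\gamma(4))-f(\gamma(-4))\ge8G-16$.
Lemma \ref{lem:increment} with $\mu=-1$ then gives
\begin{align}\label{eq:boot}
8G\le32+\sqrt2\left(\norm{\grad f(\gamma(4))}+\norm{\grad f(\gamma(-4))}\right).
\end{align}
Both norms on the right are at most $G+4$, so $G<9$.
Thus $\bar G:=\sup_M\norm{\grad f}$ is finite.
Taking the supremum over $x$ in \eqref{eq:boot} gives $\bar G\le32/(8-2\sqrt2)<6.2$.
The second inequality in \eqref{eq:sec} follows from Lemma \ref{lem:increment}, because $2\sqrt2\cdot6.2<18$.

If $f$ is convex, we can take $\mu=0$.
Then $Gs\le f(\gamma(s))-f(x)\le s+18$ for all $s>0$, so $G\le1$.

For sharpness, let $\gamma$ be a unit-speed geodesic of $\hyp^n$.
Its two ends have Busemann functions $h_+$ and $h_-$ with $h_\pm(\gamma(s))=\pm s$, and their Hessians have eigenvalues $0$ and $1$.
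Thus $h_+$ is convex and $1$-smooth, with unit gradient.
The difference $h_+-h_-$ is also $1$-smooth, and it equals $2s$ at $\gamma(s)$.
\end{proof}

\subsection{Exact Growth Rate on Symmetric Spaces}
Let $M$ be a nonflat symmetric Hadamard manifold, and let $\mathfrak a\subset T_xM$ be tangent to a maximal flat.
Every vector of $T_xM$ lies in such a subspace.
We regard the roots as a finite set $\Sigma=-\Sigma\subset\mathfrak a$, normalized so that the Jacobi operator of $u\in\mathfrak a$ has the eigenvalues $0$ and $-\ip{\beta}{u}^2$ $(\beta\in\Sigma)$.
We use two standard facts \cite{Ebe,Hel}.
\begin{enumerate}[label=(S\arabic*)]
\item Each line of the flat $\Exp_x(\mathfrak a)$ with direction $\beta\in\Sigma$ lies in a totally geodesic hyperbolic plane of curvature $-\norm{\beta}^2$.
\item For each $w\in\mathfrak a$, there is a multiple $h_w$ of a Busemann function with $\grad h_w(x)=w$ and $h_w(\Exp_x(u))=\ip wu$ for $u\in\mathfrak a$. At every point of $M$, the eigenvalues of $\Hess h_w$ are $0$ and $\abs{\ip\beta w}$ $(\beta\in\Sigma)$.
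\end{enumerate}
Let $r$ be the dimension of the span of $\Sigma$. On this span, define the norm
\begin{align*}
\norm{u}_\Sigma:=\min\Big\{\sum_{\beta\in\Sigma}c_\beta : u=\sum_{\beta\in\Sigma}c_\beta\beta,\ c_\beta\ge0\Big\},
\end{align*}
whose unit ball is the convex hull of the roots.

\begin{theorem}\label{thm:sym}
Let $M$, $x$, and $\mathfrak a$ be as above.
\begin{enumerate}[label=(\roman*)]
\item Every $L$-smooth function $f$ satisfies $\abs{\ip{\beta}{\grad f(x)}}\le6.2L$ for all $\beta\in\Sigma$.
\item A vector $w\in\mathfrak a$ is the gradient at $x$ of a convex $L$-smooth function if and only if $\abs{\ip\beta w}\le L$ for all $\beta\in\Sigma$.
\item If $u$ lies in the span of $\Sigma$, then
\begin{align*}
2L\norm{u}_\Sigma\le\sup_{f\ L\text{-smooth}}\left\{f(\Exp_x(u))-f(x)\right\}\le2L\norm{u}_\Sigma+\frac{18rL}{\min_{\beta\in\Sigma}\norm{\beta}^2}.
\end{align*}
For every other $u\in\mathfrak a$, the supremum is infinite.
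\end{enumerate}
\end{theorem}
\begin{proof}
Restriction to a totally geodesic submanifold preserves $L$-smoothness and convexity.
Applying Theorem \ref{thm:sec} to the planes in (S1), with $a=\norm\beta$, proves (i) and the necessity in (ii).
The function $h_w$ proves the sufficiency.

The linear program defining $\norm u_\Sigma$ has an optimal solution with at most $r$ nonzero coefficients $c_\beta$.
Travel in the flat from $x$ to $\Exp_x(u)$ by the successive displacements $c_\beta\beta$.
By (S1) and \eqref{eq:sec}, each of them changes $f$ by at most $2Lc_\beta+18L/\norm\beta^2$.
Summing gives the upper bound in (iii).

By linear programming duality, there is $w\in\mathfrak a$ with $\max_\beta\abs{\ip\beta w}\le1$ and $\ip wu=\norm u_\Sigma$.
By (S2), the Hessians of $h_w$ and $h_{-w}$ both have eigenvalues in $[0,1]$.
Hence $L(h_w-h_{-w})$ is $L$-smooth, and it attains the lower bound.
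If $u$ is not in the span of $\Sigma$, choose $w\in\mathfrak a$ orthogonal to $\Sigma$ with $\ip wu>0$.
Then all multiples of $h_w$ have zero Hessian, so the supremum is infinite.
\end{proof}

\subsection{Convergence of RSGD and Critical Batch Size}
Suppose that $\GG:=\GG(M)$ is finite, as in Theorems \ref{thm:ricci} and \ref{thm:sec}.
Then every $L$-smooth objective satisfies the gradient assumption (A1) of \cite{SI}, with $G=\GG L$, along every sequence of iterates.
The gradient bound also makes a finite variance unnecessary.
The proof below is the descent argument for H\"older-smooth objectives, used in Euclidean space by Fatkhullin, H\"ubler, and Lan \cite{FHL}.
Here the H\"older estimate is supplied by the geometry.

\begin{theorem}\label{thm:rsgd}
Suppose that $\GG<\infty$, that $f$ is $L$-smooth, and that (C1) and (C2) hold.
If $\alpha_k\le1/(4L)$ for all $k$, then the iterates \eqref{eq:rsgd} satisfy, for all $K\ge1$,
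\begin{align}\label{eq:rate}
\sum_{k=0}^{K-1}\alpha_k\epc\left[\norm{\grad f(x_k)}^2\right]\le2(f(x_0)-f_\star)+\frac{c}{b^{q-1}}\sum_{k=0}^{K-1}\alpha_k^q,
\end{align}
where $c:=8L(2\GG)^{2-q}\sigma^q$.
If $\mathsf G_z=\grad\ell(\cdot;z)$, where $\ell(\cdot;z)$ is $L_z$-smooth and $\epc[L_z^q]\le L^q$, then (C2) holds automatically with $\sigma=2\GG L$, so that $c=32\GG^2L^{q+1}$.
\end{theorem}
\begin{proof}
Put $\psi(s):=\min\{s^2/2,\,2\GG s\}$.
The bounds on the Hessian and on the gradient give
\begin{align*}
f(\Exp_x(u))\le f(x)+\ip{\grad f(x)}{u}+L\psi(\norm u).
\end{align*}
Since $\psi$ is increasing, we have, for $s_1,s_2\ge0$,
\begin{align*}
\psi(s_1+s_2)\le\psi(2s_1)+\psi(2s_2)\le2s_1^2+2(2\GG)^{2-q}s_2^q.
\end{align*}
Let $e_k$ be the difference between the mini-batch gradient and $\grad f(x_k)$.
In an inner product space, $\norm{u+w}^q\le\norm u^q+q\norm u^{q-2}\ip uw+2\norm w^q$.
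Applied to successive partial sums, this gives the von Bahr--Esseen bound \cite{vBE}, namely $\epc[\norm{e_k}^q\mid x_k]\le2\sigma^qb^{1-q}$.
Taking $u=-\alpha_k(\grad f(x_k)+e_k)$, we obtain
\begin{align*}
\epc[f(x_{k+1})\mid x_k]\le f(x_k)-\alpha_k(1-2L\alpha_k)\norm{\grad f(x_k)}^2+\frac{c\,\alpha_k^q}{2b^{q-1}}.
\end{align*}
Since $1-2L\alpha_k\ge1/2$, taking expectations and summing gives \eqref{eq:rate}.
The last assertion follows from $\norm{\mathsf G_z}\le\GG L_z$, $\norm{\grad f}\le\GG L$, and Minkowski's inequality.
\end{proof}

Both conclusions fail in Euclidean space.
The losses $\norm x^2/2-\ip zx$ are $1$-smooth whatever the law of $z$, and $\epc[\norm{\grad f(x_1)}^2]$ is infinite when $z$ has infinite variance.

For a constant step size $\alpha$, the bound \eqref{eq:rate} guarantees a mean squared gradient of at most $\varepsilon$, averaged over the iterates, once the number of steps reaches
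\begin{align*}
K(b)=\frac{2(f(x_0)-f_\star)}{\alpha\left(\varepsilon-c(\alpha/b)^{q-1}\right)},
\end{align*}
provided that the denominator is positive.
As in \cite{SI}, call the minimizer of $bK(b)$ the critical batch size; it refers to this guarantee and not to a particular run.
Treating $b$ as a real variable and differentiating gives
\begin{align*}
b^\star=\alpha\left(\frac{qc}{\varepsilon}\right)^{1/(q-1)}.
\end{align*}
For smooth individual losses and $q=2$, this is $b^\star=64\alpha\GG^2L^3/\varepsilon$, in which the gradient constant of the manifold replaces the noise level.

\section{Examples}\label{sec:examples}
\subsection{Warped products}
Theorem \ref{thm:ricci} has the correct dependence on all of its parameters.

\begin{proposition}\label{prp:warped}
For all $n\ge3$ and $\Lambda\ge\rho>0$, there is an $n$-dimensional Hadamard manifold with $-\Lambda\le\Ric\le-\rho$ and $\GG(M)\ge0.4\sqrt{n\Lambda}/\rho$.
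\end{proposition}
\begin{proof}
If $\Lambda\le2\rho$, take the hyperbolic space with $\Ric=-\rho$.
The example in the proof of Theorem \ref{thm:sec} gives $\GG\ge2\sqrt{(n-1)/\rho}\ge\sqrt{n\Lambda}/\rho$.

If $\Lambda>2\rho$, rescale so that $\Lambda=n-1$ and $\rho=(n-2)\delta$, where $0<\delta<1$.
Let $r$ be the distance from a point of $\hyp^{n-1}$, and put $\phi:=(\cosh r)^\delta$.
Give $M:=\hyp^{n-1}\times\real$ the metric $g_{\hyp^{n-1}}+\phi^2d\tau^2$.
On $\hyp^{n-1}$, the tensor $\phi^{-1}\Hess\phi$ has the eigenvalue $\delta$ with multiplicity $n-2$, and the radial eigenvalue
\begin{align*}
\frac{\delta}{\cosh^2r}+\delta^2\tanh^2r\in(0,\delta].
\end{align*}
Thus $\phi$ is convex, and $M$ is a Hadamard manifold \cite{BO}.

The Ricci tensor of $M$ has no mixed terms.
It equals $-(n-2)-\phi^{-1}\Hess\phi$ on horizontal vectors and $-\phi^{-1}\Delta\phi$ on vertical vectors, where the derivatives are taken on $\hyp^{n-1}$.
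Hence $-(n-1)\le\Ric\le-(n-2)\delta$.
Furthermore,
\begin{align*}
\Hess\tau=-\left(d\log\phi\otimes d\tau+d\tau\otimes d\log\phi\right)
\end{align*}
has operator norm $\delta\tanh r/\phi\le\delta$.
So $\tau/\delta$ is $1$-smooth, and its gradient has norm $1/\delta$ where $r=0$.
The claim follows from $\sqrt{n\Lambda}/\rho=\sqrt{n(n-1)}/((n-2)\delta)\le\sqrt6/\delta$.
\end{proof}

\subsection{Hyperbolic space}
The gradient at a single point can exceed the sharp growth rate. Indeed,
\begin{align}\label{eq:hyp}
2.29<\sqrt2+\log(1+\sqrt2)\le\GG(\hyp^n)\le6.2
\end{align}
for all $n\ge2$.
To see the lower bound, let $s$ be the signed distance to a totally geodesic hypersurface.
The Hessian of $f=\phi(s)$ has the eigenvalues $\phi''$ and $\phi'\tanh s$.
Put $g_0:=\min_{s>0}(s+\coth s)=\sqrt2+\log(1+\sqrt2)$.
Then $f$ is $1$-smooth whenever $\abs{\phi''}\le1$ and $0\le\phi'(s)\le\max\{g_0-\abs s,0\}$.
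Under these constraints, $\phi'(0)$ can be arbitrarily close to $g_0$.

\subsection{Symmetric positive definite manifold}
Let $\spd^d_{++}$, with $d\ge2$, carry the affine-invariant metric $\ip XY_P=\tr(XP^{-1}YP^{-1})$.
At the identity, we can take $\mathfrak a$ to be the diagonal matrices.
The roots are then $(E_{ii}-E_{jj})/2$ for $i\ne j$, and they have squared length $1/2$.
For a traceless diagonal matrix $u$, the norm $\norm u_\Sigma$ equals the nuclear norm $\norm u_*=\sum_i\abs{u_{ii}}$.
Indeed, each root has nuclear norm $1$, and matching the positive entries of $u$ with the negative ones gives a representation with total weight $\norm u_*$.
Since congruences are isometries, Theorem \ref{thm:sym} takes the following form.

\begin{corollary}\label{cor:spd}
Let $f:\spd^d_{++}\to\real$ be $L$-smooth.
At every $P$, the eigenvalues of $P^{-1/2}\grad f(P)P^{-1/2}$ lie in an interval of length $12.4L$.
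If $f$ is convex, they lie in an interval of length $2L$, and this is sharp.
If $\det P=\det Q$, then
\begin{align*}
\abs{f(Q)-f(P)}\le2L\norm{\log\left(P^{-1/2}QP^{-1/2}\right)}_*+36(d-1)L,
\end{align*}
and for each such pair $P,Q$, some $L$-smooth function has an increment equal to the first term.
\end{corollary}

Thus the gradient can be large only in the direction that changes the determinant.
In particular, no function that grows superlinearly along a geodesic of constant determinant is globally $L$-smooth.
This excludes the centroid loss used in the experiments of \cite{SI}, together with every surrogate, convex or not, that keeps its quadratic growth.

Finally, let $M_d$ be the symmetric space of SPD matrices of determinant one, which has the same roots. Then
\begin{align*}
2\sqrt{d-1}\le\GG(M_d)\le6.2\sqrt d.
\end{align*}
The upper bound follows from Theorem \ref{thm:sym}(i), because a traceless symmetric matrix with spectrum in an interval of length $12.4$ has Frobenius norm at most $6.2\sqrt d$.
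For the lower bound, let $w$ be the traceless part of a diagonal matrix with $\lfloor d/2\rfloor$ entries equal to $1$ and the others equal to $-1$.
Then $h_w-h_{-w}$ is $1$-smooth, its gradient at the identity is $2w$, and $\norm w^2\ge d-1$.

\section{Conclusion}\label{sec:conclusion}
Under the curvature hypotheses considered here, global $L$-smoothness is a stronger assumption than a bounded gradient.
With two-sided Ricci bounds, the largest possible gradient has order $L\sqrt{n\Lambda}/\rho$.
With sectional curvature at most $-a^2$, the largest possible growth rate is $2L/a$, which is twice the rate for convex functions.
On symmetric spaces, the growth is governed exactly by the convex hull of the roots.
For RSGD with smooth losses, the variance condition then becomes redundant.
For $q=2$, the resulting critical batch size is bounded independently of the dimension on hyperbolic space and has order $d$ on $d\times d$ SPD matrices of determinant one.
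We have not optimized the factor $500$, and the exact value of $\GG(\hyp^n)$ within the range \eqref{eq:hyp} remains open.

\end{document}
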